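# One Basis Nearly Diagonalizes Denoising at All Noise Levels, for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian diffusion, Gaussian data have a simple description: a principal component of variance $\rho$ is recoverable at noise variance $t\ll\rho$ and lost at $t\gg\rho$. We prove that every data distribution has nonlinear coordinates that behave this way. There is one orthonormal basis of the centered square-integrable functions of the data, with a scale attached to each element, such that at every $t$:

- any combination of coordinates of scale at most $r$ keeps at most a fraction $6r/t$ of its variance;
- any combination of coordinates of scale at least $r$ loses at most a fraction $6t/r$.

This holds in every dimension, with no assumption on the data. It also holds for masked and uniform discrete diffusion, with $t$ the odds that a token is replaced. Both rates are optimal, and exact diagonalization is impossible in general. The same argument gives a dimension-free Littlewood–Paley inequality in $L^p$, $1<p<\infty$, for arbitrary probability measures.

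For compactly supported data, a single population-level denoising objective yields a basis with almost the same rates. For such data and the exact stochastic Gaussian sampler, we also show that guidance of bounded $\chi^2$ cost within a noise window controls the matching band of coordinates and, up to an explicit margin and error, no others.

## 1. Introduction

Diffusion models (Ho et al., 2020) are widely understood to build a sample from coarse to fine. For stationary Gaussian data this can be made exact: Fourier modes are settled in order of decreasing power. The observation underlies the view of diffusion as autoregression in frequency (Rissanen et al., 2023; Dieleman, 2024). For multimodal images or for text, the attributes one wants to control are nonlinear, and it is unclear what should replace the Fourier basis.

Moreira et al. (2026) propose the singular functions of the operator $T_t$ that maps a function of the clean sample to its posterior mean at noise level $t$. They learn these functions, use them for guidance, and find that guidance works best while the singular values are changing. Their construction produces a separate basis for each $t$, with separate coefficients for each guidance signal.

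The key question is whether these bases are views of a single coordinate system. The operators $T_t^*T_t$ do not form a semigroup, and they fail to commute even for a prior on three points. They decrease with $t$, but that property alone does not give any feature a well-defined time of emergence.

In this work, we show that a single coordinate system always exists. Its coordinates, and all their linear combinations, obey the bounds satisfied by Gaussian principal components, up to a factor of 6. The factor depends neither on the distribution nor on the dimension.

Our approach rests on unbiased estimation. The smallest variance of an unbiased estimator of a feature, divided by the noise level, can only decrease as the noise decreases. Projecting on the leading singular functions also decreases it. We pass each leading singular subspace through the projections at all lower noise levels. The monotone quantity limits the total displacement, and the limiting subspaces are exactly nested.

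Our contributions are the following:

- We construct a basis that nearly diagonalizes all the denoising operators of an arbitrary prior, with optimal rates (Theorem 4.1). The coefficients of a signal determine its recovery curve up to a bounded error in log-noise (Theorem 4.2).
- We prove a two-sided Littlewood–Paley inequality for every prior, with constants depending only on $p\in(1,\infty)$ (Theorem 4.3).
- For compactly supported priors, we show that one denoising objective produces such a basis, with any exponent below 1. Each of its coordinates has a transition no wider, in an integrated sense, than that of a Gaussian principal component (Theorem 5.1).
- For the same priors, we obtain guidance with time-independent coefficients. Under Gaussian noise, we bound from both sides what a guidance window can control (Corollary 5.2 and Theorem 5.3).

## 2. Related Work

**Spectra of noise operators.** The operator $T_t$ and its use for guidance are taken from Moreira et al. (2026). Exact singular functions are known for Gaussian and other conjugate priors (Makur & Zheng, 2017). For log-concave priors, Gaussian smoothing can be compared with the Langevin generator (Klartag & Putterman, 2023; Klartag & Lehec, 2022). Klartag & Ordentlich (2024) bound the top nontrivial squared singular value by $(1+t/C_P)^{-1}$, where $C_P$ is the Poincaré constant, and give a lower bound under log-concavity. Our Lemma A.3 is a comparison of this kind between two positive noise levels. The Langevin generator cannot supply the basis in general. For finitely supported data, for example, its Dirichlet form is zero.

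**Critical windows.** Narrow periods of feature emergence have been analyzed in statistical-physics models (Biroli et al., 2024; Sclocchi et al., 2025) and in strongly log-concave mixtures (Li & Chen, 2024). Li et al. (2025) treat general samplers, locating the window of a given subpopulation by total variation distances. Pan et al. (2026) track a given feature through differences of denoising losses. Kynkäänniemi et al. (2024) show empirically that guidance benefits from being confined to an interval. These works do not construct a complete system of features.

**Fourier analysis beyond product measures.** For independent tokens, masking is diagonalized by the Hoeffding–Efron–Stein decomposition (Hoeffding, 1948; Efron & Stein, 1981). Approximate decompositions exist for high-dimensional expanders (Dikstein et al., 2018; Gur et al., 2022; Gotlib & Kaufman, 2022). They resolve individual degrees, which ours does not, but their accuracy depends on expansion. Littlewood–Paley theory is available for symmetric diffusion semigroups (Stein, 1970), doubling measures (David et al., 1985), and measures of polynomial growth (Tolsa, 2001).

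**Multilevel methods.** Diffusion wavelets (Coifman & Maggioni, 2006) build nested spaces from the powers of one operator. Our proof borrows two ideas from numerical analysis: describing nested spaces by direct and inverse estimates (Dahmen, 1996), and iterating transfer maps between non-nested spaces (Oswald, 1997).

In contrast to these results, our main theorem needs no convexity, mixture structure, expansion, or semigroup property.

## 3. Preliminaries

**Forward processes.** Let $X_0\sim p_0$, and let $p_t$ be the law of $X_t$. We consider two Markov processes indexed by $t>0$.

- **(G) Gaussian.** Here $p_0$ is any Borel probability measure on $\mathbb R^d$, and $X_t=X_0+B_t$ for an independent Brownian motion $B$. After rescaling, this is DDPM with $t=(1-\bar\alpha)/\bar\alpha$.
- **(D) Discrete.** Here $p_0$ is any law on $\mathcal A^d$, with $\mathcal A$ finite. Put $\alpha_t=1/(1+t)$. Between times $t<t'$, each token is independently kept with probability $\alpha_{t'}/\alpha_t$ and otherwise redrawn from a fixed law $\pi$. This covers masked and uniform diffusion (Austin et al., 2021).

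The phrase "compactly supported" includes all of case (D).

**Denoising operators.** Define
$$(T_th)(x)=\mathbb E[h(X_0)\mid X_t=x],\qquad (T_t^*g)(x)=\mathbb E[g(X_t)\mid X_0=x],\qquad A_t=T_t^*T_t .$$
Thus $A_t$ adds noise and then resamples from the posterior. We work on the space $\mathcal H$ of mean-zero functions in $L^2(p_0)$. Unmarked norms are $L^2$ or operator norms. The variance of $h\in\mathcal H$ splits into a recoverable part $\|T_th\|^2=\langle h,A_th\rangle$ and a lost part
$$\operatorname{mmse}_t(h)=\min_g\mathbb E\big(h(X_0)-g(X_t)\big)^2=\langle h,(I-A_t)h\rangle .$$
For compactly supported priors, $A_t$ is compact. We write $\lambda_1(t)\ge\lambda_2(t)\ge\cdots$ for its eigenvalues on $\mathcal H$, which are the nontrivial squared singular values of $T_t$.

**Guidance.** In case (G), the exact stochastic sampler runs the process backwards in $t$, with drift $\nabla\log p_t$ and unit noise. For a target $q=h\,p_0$, exact guidance adds the drift $\nabla\log T_th$.

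## 4. A Common Spectral Representation

A normalized Gaussian principal component of variance $\rho$ has recoverable variance $\rho/(\rho+t)\le\rho/t$ and lost variance $t/(\rho+t)\le t/\rho$. We seek a complete orthonormal system with this behavior for an arbitrary prior.

### 4.1 Simultaneous Decomposition

Given a basis $\{e_k\}$ with scales $\rho_k>0$, let $\mathcal H_{\ge r}$ be the closed span of the $e_k$ with $\rho_k\ge r$. Define $\mathcal H_{\le r}$ likewise.

> **Theorem 4.1 (Common basis).** For every prior in case (G) or (D), there are an orthonormal basis $\{e_k\}$ of $\mathcal H$ and scales $\rho_k>0$ such that, for all $r,t>0$,
> $$\|T_th\|^2\le 6\,\frac rt\,\|h\|^2\qquad\text{for } h\in\mathcal H_{\le r},\tag{1}$$
> $$\operatorname{mmse}_t(h)\le 6\,\frac tr\,\|h\|^2\qquad\text{for } h\in\mathcal H_{\ge r}.\tag{2}$$
> Distant scales interact weakly, uniformly in $t$. If $r'<r$, $h\in\mathcal H_{\ge r}$ and $h'\in\mathcal H_{\le r'}$, then
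> $$|\langle h,A_th'\rangle|\le 6\sqrt{r'/r}\;\|h\|\,\|h'\|.\tag{3}$$
> If $p_0$ is compactly supported, each $\mathcal H_{\ge r}$ is finite-dimensional, and the basis can be ordered so that $\rho_1\ge\rho_2\ge\cdots$.

The bounds hold on entire subspaces, however many coordinates are combined. The powers of $t$ in (1) and (2) cannot be improved, and 6 cannot be replaced by a constant below 1 (§6).

**Construction.** Put $t_j=3^{-j}$ for $j\in\mathbb Z$. Let $Q_j$ be the spectral projection of $A_{t_j}$ for the interval $[\tfrac12,1]$. The ranges of the $Q_j$ need not be nested, so we replace them by
$$V_j=\overline{\Big\{\lim_{n\to\infty}Q_nQ_{n-1}\cdots Q_jf\ :\ f\in\mathcal H\Big\}}.\tag{4}$$
We prove that the limits exist and that $V_j\subset V_{j+1}$. We then choose any orthonormal basis of $V_j\ominus V_{j-1}$ and give its elements the scale $r_j=\tfrac34t_j$.

### 4.2 Recovery Curves

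The curve $t\mapsto\|T_th\|^2$ records when the value of a signal $h$ is decided during generation. It can be read from the coefficients of $h$.

> **Theorem 4.2 (Recovery curves).** For every prior in case (G) or (D), the basis constructed above satisfies, for all $h\in\mathcal H$,
> $$\int_0^\infty\Big|\;\|T_th\|^2-\sum_{k:\,\rho_k\ge t}\langle h,e_k\rangle^2\Big|\,\frac{dt}t\le 88\,\|h\|^2 .$$

Hence a signal can emerge gradually over a very long range of $\log t$ only if its coefficients are spread over a comparable range of scales.

### 4.3 Beyond Mean Squared Error

The operators $D_j=A_{t_j}-A_{t_{j-1}}$ are smooth analogues of the projections on single scales. They decompose every $L^p$ space with $1<p<\infty$.

> **Theorem 4.3 (Littlewood–Paley inequality).** For each $1<p<\infty$ there is a constant $C_p$, depending only on $p$, such that for every prior in case (G) or (D) and every mean-zero $h\in L^p(p_0)$,
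> $$C_p^{-1}\|h\|_p\le\Big\|\Big(\sum_{j\in\mathbb Z}|D_jh|^2\Big)^{1/2}\Big\|_p\le C_p\|h\|_p .$$

## 5. Learning and Guiding with One Basis

Throughout this section, $p_0$ is compactly supported. We first describe two ways to obtain a basis, and then use it for guidance.

### 5.1 Learning the Basis

**From per-level singular functions.** Fix a lowest noise level $t_J$. Let $\Psi_j$ have as columns the nontrivial right singular functions of $T_{t_j}$ with squared singular value at least $\tfrac12$. The construction (4) becomes three steps:

1. Form the overlap matrices $G_j=\Psi_{j+1}^*\Psi_j$ for $j<J$.
2. Let $V_j$ be the column span of $\Psi_JG_{J-1}\cdots G_j$.
3. Orthonormalize these nested spaces in increasing order of $j$.

Stopping at $J$ preserves the estimates for all $j\le J$ (Remark A.6).

**From a single objective.** One can instead ask for the clean features that are easiest to denoise, on average over log-noise. Define
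$$\mathcal L(f)=\int_0^\infty\Big(\operatorname{mmse}_t(f)-\mathbf 1_{\{t>1\}}\|f\|^2\Big)\frac{dt}{t}\in(-\infty,\infty].\tag{5}$$
For normalized $f$, the subtracted term does not depend on $f$ and only removes a divergence.

> **Theorem 5.1 (Variational basis).** Let $p_0$ be compactly supported. There are an orthonormal basis $\{\bar e_k\}$ of $\mathcal H$ and scales $\bar\rho_1\ge\bar\rho_2\ge\cdots$ with the following properties.
>
> (a) For every $K$, the functions $\bar e_1,\dots,\bar e_K$ minimize $\sum_{k\le K}\mathcal L(f_k)$ over orthonormal families in $\mathcal H$, and $\mathcal L(\bar e_k)=\log(1/\bar\rho_k)$.
>
> (b) For every $\theta\in(0,1)$, this basis satisfies (1) and (2) with the factors $C_\theta(r/t)^\theta$ and $C_\theta(t/r)^\theta$, where $C_\theta$ depends only on $\theta$.
>
> (c) For every $k$,
> $$\int_0^\infty\Big|\;\|T_t\bar e_k\|^2-\mathbf 1_{\{t\le\bar\rho_k\}}\Big|\,\frac{dt}t\le2\log2 .$$

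A Gaussian principal component has integral exactly $2\log2$. For a single masked token, no basis achieves a smaller value (§6).

### 5.2 Guidance

**Guidance coefficients.** For $h\in\mathcal H$ we have $T_th=\sum_kc_k\,T_te_k$, where $c_k=\langle h,e_k\rangle$ does not depend on $t$. Define the worst-case truncation error
$$\operatorname{err}_K(t)=\sup_{h\in\mathcal H,\ \|h\|\le1}\Big\|T_th-\sum_{k\le K}c_k\,T_te_k\Big\|^2 .$$
The best rank-$K$ approximation, chosen separately at each $t$, has error $\lambda_{K+1}(t)$.

> **Corollary 5.2 (One dictionary).** Let $p_0$ be compactly supported. For all $K<\dim\mathcal H$ and all $s,t>0$,
> $$\lambda_{K+1}(t)\le\operatorname{err}_K(t)\le\frac{36}{1-\lambda_{K+1}(s)}\cdot\frac st .$$

If some $K$ features achieve error $\tfrac12$ at level $s$, then the first $K$ elements of our basis achieve error $\varepsilon$ at every level $t\ge72s/\varepsilon$. The same ordered basis works for all $K$.

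**Guidance windows.** Moreira et al. (2026) observe a match between the spectral transition and the times at which guidance is effective. The next result gives a version of that match, coordinate by coordinate.

> **Theorem 5.3 (Windows and bands).** Consider case (G) with $p_0$ compactly supported and the exact stochastic sampler. Let $0<a\le b$ and $\Gamma>1$.
>
> (a) Let $q=h\,p_0$ be a probability measure with $h\in L^2(p_0)$. Put
> $$h_\circ=1+\sum_{a\le\rho_k\le b}\langle h,e_k\rangle e_k,\qquad N_t=T_th_\circ .$$
> Sample unconditionally down to level $\Gamma b$. If $N_{\Gamma b}$ is positive at the current point, add the drift $\nabla\log N_t$ for $t\in[a/\Gamma,\Gamma b]$. Use no other guidance. This sampler is well defined, and its output law $\hat q$ satisfies
> $$\operatorname{TV}(\hat q,q)\le\tfrac12\|h-h_\circ\|_1+\sqrt{6\,\chi^2(q\,\|\,p_0)/\Gamma}.$$
>
> (b) Conversely, take any sampler that departs from the unconditional dynamics only for $t\in[a,b]$. Suppose its trajectory law has $\chi^2$ divergence $\kappa<\infty$ from the unconditional one. Then its output law satisfies
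> $$\sum_{k:\ \rho_k\notin(a/\Gamma,\ \Gamma b)}\big(\mathbb E_{\hat q}\,e_k\big)^2\le\frac{12\,\kappa}{\Gamma}.$$

Part (a) allows the truncated expansion $h_\circ$ to take negative values. Part (b) applies to any guidance rule, including rules that do not use the basis.

## 6. Illustrative Examples

**The rates are optimal.** For $p_0=\mathcal N(0,1)$, the eigenvalues of $A_t$ on $\mathcal H$ are $(1+t)^{-n}$ for $n\ge1$. Every unit vector therefore has $\operatorname{mmse}_t\ge t/(1+t)$, so the power of $t$ in (2) cannot be raised.

Suppose (1) and (2) hold with a constant $C$ in place of 6. Letting $t\to0$ in (2) gives $\rho_k\le C$ for all $k$. Then (1) applies to all of $\mathcal H$ and gives $1/(1+t)\le C^2/t$. Hence $C\ge1$, and the decay in (1) cannot be faster.

**The constant $2\log2$ is optimal.** Take one nonconstant token in case (D), with $\pi$ concentrated on a mask symbol that never occurs in the data. Then $A_t=(1+t)^{-1}I$. For every unit vector and every proposed scale $\rho$, the integral in Theorem 5.1(c) equals $\log(1+\rho)+\log(1+1/\rho)\ge2\log2$.

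**Exact diagonalization fails.** Let $p_0$ be uniform on $\{0,1,3\}$, with Gaussian noise. As $t\to\infty$, we have $t\|T_th\|^2\to\operatorname{Cov}(h(X_0),X_0)^2$. Thus $tA_t$ tends to a rank-one operator with range spanned by $x-\tfrac43$.

For small $t$, write
$$\operatorname{mmse}_t(h)=\sum_{x<y}w_{xy}\,(h(x)-h(y))^2,\qquad w_{xy}=\mathbb E\big[\mathbb P(X_0=x\mid X_t)\,\mathbb P(X_0=y\mid X_t)\big].$$
The Bhattacharyya bound gives $w_{xy}\le e^{-(x-y)^2/8t}$, and integrating near $\tfrac12$ gives $w_{01}=e^{-(1+o(1))/8t}$. So $(I-A_t)/w_{01}$ tends to a rank-one operator with range spanned by $\mathbf 1_{\{0\}}-\mathbf 1_{\{1\}}$. The two ranges are neither equal nor orthogonal, so the $A_t$ do not all commute.

## 7. Limitations

**Population statements.** We assume exact conditional expectations and do not bound the cost of learning them. The number of coordinates above a given scale can be very large, and it can change greatly when the scale changes by a constant factor.

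**Second moments.** The coordinates are uncorrelated but generally dependent. The theorems describe when their values become predictable. They do not factor the sampler into an autoregressive model.

**Rare conditions and deterministic samplers.** For a condition of probability $P$, the last term in Theorem 5.3(a) is small only when $\Gamma\gg1/P$. The theorem does not cover deterministic samplers.

**Constants.** The best constant in (1) and (2) lies between 1 and 6. We do not know whether the variational basis attains $\theta=1$.

## 8. Conclusion

The denoising operators of any prior, under Gaussian or independent token noise, share one approximate eigenbasis. Its coordinates are lost to noise in a fixed order, with the same bounds as Gaussian principal components up to an absolute constant. This gives a distribution-free meaning to coarse-to-fine generation. For compactly supported data, it also replaces the per-level bases of spectral guidance by a single dictionary.

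## A. Theoretical Results

The proofs are arranged as follows.

- **A.1** introduces the estimation energy and proves that it is monotone.
- **A.2** constructs the basis (Theorem 4.1).
- **A.3** bounds the recovery curves (Theorem 4.2).
- **A.4** proves the $L^p$ inequality (Theorem 4.3).
- **A.5** analyzes the variational basis (Theorem 5.1).
- **A.6** treats guidance (Corollary 5.2 and Theorem 5.3).

### A.1 The Estimation Energy

> **Lemma A.1.** On $\mathcal H$:
>
> (i) $0\preceq A_{t'}\preceq A_t\preceq I$ for $t<t'$;
>
> (ii) $0<\|T_th\|<\|h\|$ for $h\ne0$;
>
> (iii) $A_t\to I$ strongly as $t\to0$, and $A_t\to0$ strongly as $t\to\infty$;
>
> (iv) $A_t$ is compact if $p_0$ is compactly supported.

*Proof.* (i) This follows from Jensen's inequality and the Markov property.

(ii) If $T_th=0$, the forward process sends the signed measure $h\,p_0$ to zero. Gaussian convolution is injective, and so is any tensor power of the invertible map $\mu\mapsto\alpha_t\mu+(1-\alpha_t)\mu(\mathcal A)\pi$. Hence $h=0$.

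For the upper bound in case (G), every posterior is equivalent to $p_0$, so zero posterior variance forces $h$ to be constant. In case (D), all tokens are redrawn with probability $(1-\alpha_t)^d$, so $\operatorname{mmse}_t(h)\ge(1-\alpha_t)^d\|h\|^2$.

(iii) By density, it suffices to take $h$ bounded, and Lipschitz in case (G). As $t\to0$, we have $\operatorname{mmse}_t(h)\le\mathbb E(h(X_0)-h(X_t))^2\to0$. With $X_0'$ an independent copy of $X_0$,
$$\|T_th\|_1\le2\|h\|_\infty\,\mathbb E\operatorname{TV}\big(p_t(\cdot\mid X_0),\,p_t(\cdot\mid X_0')\big)\to0\qquad(t\to\infty).$$
Since $T_th$ is uniformly bounded, $\|T_th\|\to0$ as well.

(iv) Case (D) is finite-dimensional. In case (G),
$$\|T_t\|_{\mathrm{HS}}^2\le\iint\frac{p_t(y\mid x)^2}{p_t(y)}\,p_0(dx)\,dy\le\int\sup_{x\in\operatorname{supp}p_0}p_t(y\mid x)\,dy<\infty.\qquad\square$$

The next lemma is a classical maximal correlation bound, applied conditionally on the data (compare Witsenhausen, 1975; Dembo et al., 2001).

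> **Lemma A.2.** Let $t<t'$ and $g\in L^2(p_{t'})$, and put $\tilde g(X_t)=\mathbb E[g(X_{t'})\mid X_t]$. Then $T_t^*\tilde g=T_{t'}^*g$, and almost surely
> $$\operatorname{Var}(\tilde g(X_t)\mid X_0)\le\frac t{t'}\operatorname{Var}(g(X_{t'})\mid X_0).$$

*Proof.* By the Markov property, $\tilde g(X_t)=\mathbb E[g(X_{t'})\mid X_t,X_0]$. This gives the first claim. Now condition on $X_0=x$.

In case (G), the standard Gaussian vectors $B_t/\sqrt t$ and $B_{t'}/\sqrt{t'}$ have correlation $\sqrt{t/t'}$. Conditional expectation multiplies Hermite components of degree $n$ by $(t/t')^{n/2}$. The variance involves only degrees $n\ge1$.

In case (D), first let $d=1$, and write $\alpha=\alpha_t>\alpha'=\alpha_{t'}$. After subtracting a constant, we may assume $\pi(g)=0$. Then $\tilde g=(\alpha'/\alpha)g$. With $v=\pi(g^2)$,
$$\operatorname{Var}(\tilde g(X_t)\mid x)=\frac{\alpha'^2}{\alpha^2}(1-\alpha)\big(v+\alpha g(x)^2\big)\le\frac{\alpha'(1-\alpha)}{\alpha(1-\alpha')}\cdot(1-\alpha')\big(v+\alpha'g(x)^2\big).$$
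The right side equals $(t/t')\operatorname{Var}(g(X_{t'})\mid x)$.

For general $d$, the tokens evolve independently given $x$, so $g\mapsto\tilde g$ is a tensor product. Each factor fixes constants and maps mean-zero functions to mean-zero functions, with norm at most $\sqrt{t/t'}$. The product therefore has the same bound on mean-zero functions. $\square$

By Lemma A.1, $L_t=(A_t^{-1}-I)/t$ is a nonnegative self-adjoint operator on $\mathcal H$, possibly unbounded. Define the **energy**
$$\mathcal E_t(f)=\|L_t^{1/2}f\|^2,$$
with value $\infty$ outside the range of $A_t^{1/2}$. Spectral calculus gives
$$\operatorname{mmse}_t(f)\le t\,\mathcal E_t(f),\qquad t\,\mathcal E_t(A_tf)\le t\,\mathcal E_t(A_t^{1/2}f)=\operatorname{mmse}_t(f)\le\|f\|^2.\tag{6}$$

> **Lemma A.3 (Monotonicity).** If $t\le t'$, then $\mathcal E_t(f)\le\mathcal E_{t'}(f)$ for all $f\in\mathcal H$.

*Proof.* Write $T_t=UA_t^{1/2}$, where $U$ is an isometry into the mean-zero functions in $L^2(p_t)$. The equation $T_t^*g=f$ is solvable exactly when $f$ lies in the range of $A_t^{1/2}$. Its least-norm solution is then $UA_t^{-1/2}f$. Every solution satisfies $\mathbb E\operatorname{Var}(g(X_t)\mid X_0)=\|g\|^2-\|f\|^2$. Therefore
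$$\mathcal E_t(f)=\frac1t\min\big\{\mathbb E\operatorname{Var}(g(X_t)\mid X_0)\ :\ T_t^*g=f\big\},$$
with $\min\emptyset=\infty$. Apply Lemma A.2 to the minimizer at level $t'$. $\square$

This parallels Hoeffding's (1948) observation that $n$ times the variance of a U-statistic decreases with the sample size $n$.

### A.2 Construction of the Basis

Abbreviate $\mathcal E_{t_j}$ to $\mathcal E_j$. The operator $Q_j$ is the spectral projection of $L_{t_j}$ for $[0,1/t_j]$. Consequently,
$$\mathcal E_j(Q_jf)\le\frac{\|Q_jf\|^2}{t_j},\qquad \mathcal E_j(f)\ge\mathcal E_j(Q_jf)+\frac{\|f-Q_jf\|^2}{t_j}.\tag{7}$$

> **Lemma A.4 (Iterated projections).** Suppose $\mathcal E_j(f)\le E<\infty$. Put $f_{j-1}=f$ and $f_n=Q_nf_{n-1}$ for $n\ge j$. Then $\mathcal E_n(f_n)\le E$ for all $n\ge j$, the limit $S_jf=\lim_nf_n$ exists, and
> $$\|f-S_jf\|^2\le\tfrac32\,t_jE,\qquad\|S_jf\|^2\ge\|f\|^2-t_jE .$$

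*Proof.* Let $d_n=f_{n-1}-f_n$. By (7) and Lemma A.3,
$$\mathcal E_n(f_{n-1})\ge\mathcal E_n(f_n)+\frac{\|d_n\|^2}{t_n}\ge\mathcal E_{n+1}(f_n)+\frac{\|d_n\|^2}{t_n}.$$
Summing gives $\mathcal E_n(f_n)\le E$ and $\sum_{n\ge j}\|d_n\|^2/t_n\le E$. By Cauchy–Schwarz,
$$\Big(\sum_{n\ge j}\|d_n\|\Big)^2\le E\sum_{n\ge j}t_n=\tfrac32\,t_jE .$$
This proves convergence and the first bound. Since $d_n\perp f_n$, we also have $\|f\|^2-\|S_jf\|^2=\sum_n\|d_n\|^2\le t_jE$. $\square$

By (7), every vector in the range of $Q_j$ has finite energy $\mathcal E_j$. The limits in (4) therefore exist, and $V_j$ is the closure of the linear space $S_j(\operatorname{ran}Q_j)$. Whenever $\mathcal E_j(f)<\infty$, we have $S_jf=S_j(Q_jf)\in V_j$. For $f\in\operatorname{ran}Q_j$, we have $S_jf=S_{j+1}f\in V_{j+1}$. Thus $V_j\subset V_{j+1}$.

> **Lemma A.5 (Direct and inverse estimates).** For every $j\in\mathbb Z$,
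> $$\operatorname{dist}(f,V_j)^2\le\tfrac32\,t_j\,\mathcal E_t(f)\qquad(f\in\mathcal H,\ t\ge t_j),\tag{8}$$
> $$\|T_th\|^2\le\tfrac32\,(t_j/t)\,\|h\|^2\qquad(h\perp V_j,\ t>0),\tag{9}$$
> $$\operatorname{mmse}_t(h)\le8\,(t/t_j)\,\|h\|^2\qquad(h\in V_j,\ t>0).\tag{10}$$

*Proof.* For (8), assume $\mathcal E_t(f)<\infty$. Since $\mathcal E_j(f)\le\mathcal E_t(f)$, Lemma A.4 shows that $S_jf\in V_j$ is close enough to $f$.

Inequality (9) is trivial for $t<t_j$. For $t\ge t_j$ and a unit vector $g$, (8) and (6) give
$$|\langle A_t^{1/2}h,g\rangle|^2\le\|h\|^2\operatorname{dist}(A_t^{1/2}g,V_j)^2\le\tfrac32(t_j/t)\|h\|^2 .$$
Take the supremum over $g$.

Inequality (10) is trivial for $t>t_j$. Otherwise choose $n\ge j$ with $t_{n+1}<t\le t_n$. By continuity, it suffices to treat $h=S_jf$ with $f\in\operatorname{ran}Q_j$. By (7), Lemma A.4 applies with $E=\|f\|^2/t_j$. Since $h=S_{j+1}f$, the same lemma at index $j+1$ gives
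$$\|h\|^2\ge\|f\|^2-t_{j+1}E=\tfrac23\|f\|^2 .$$
We also have $h=S_{n+1}f_n$, and both $\mathcal E_t(f_n)$ and $\mathcal E_{n+1}(f_n)$ are at most $E$. The function $\operatorname{mmse}_t^{1/2}$ is a seminorm bounded by the norm, so
$$\operatorname{mmse}_t(h)^{1/2}\le\operatorname{mmse}_t(f_n)^{1/2}+\|h-f_n\|\le\sqrt{tE}+\sqrt{\tfrac32t_{n+1}E}\le\Big(1+\sqrt{\tfrac32}\Big)\sqrt{tE}.$$
Finally, $E\le\tfrac32\|h\|^2/t_j$ and $\tfrac32\big(1+\sqrt{3/2}\big)^2<8$. $\square$

**Proof of Theorem 4.1.**

*Completeness.* If $h$ lies in every $V_j$, then (10) with $j\to-\infty$ gives $\operatorname{mmse}_t(h)=0$. If $h$ is orthogonal to every $V_j$, then (9) with $j\to\infty$ gives $T_th=0$. In both cases $h=0$ by Lemma A.1(ii). Hence
$$\mathcal H=\bigoplus_{j\in\mathbb Z}W_j,\qquad W_j=V_j\ominus V_{j-1}.$$
Choose an orthonormal basis of each $W_j$, with scale $r_j=\tfrac34t_j$.

*Bounds (1) and (2).* We have $\mathcal H_{\le r}=V_{j-1}^\perp$ for some $j$ with $r_j\le r$, and $\tfrac32t_{j-1}=6r_j$. So (9) gives (1). Similarly, $\mathcal H_{\ge r}=V_i$ for some $i$ with $r_i\ge r$, and $8/t_i=6/r_i$. So (10) gives (2).

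*Bound (3).* Normalize $\|h'\|=1$. Choose $j$ with $h'\perp V_{j-1}$ and $\tfrac32t_{j-1}\le6r'$. We claim that
$$|\langle A_th,h'\rangle|^2\le\frac{6r'}t\operatorname{mmse}_t(h).$$
For $t\ge t_{j-1}$, apply (8) to $f=A_th$ and use (6). For $t<t_{j-1}$, we have $6r'/t\ge1$, and $h\perp h'$ gives
$$|\langle A_th,h'\rangle|^2=|\langle(I-A_t)h,h'\rangle|^2\le\operatorname{mmse}_t(h).$$
The claim and (2) give (3).

*Compact support.* Here $\dim V_j\le\operatorname{rank}Q_j<\infty$. Only finitely many scales exceed any positive number, so the basis can be listed in decreasing order of scale. $\square$

**Remark A.6.** Replace $Q_n$ by $I$ for all $n>J$. Lemma A.4 still holds, with $d_n=0$ for $n>J$. The first inequality in (7) was used only at the starting index $j$. Hence the resulting spaces $V_j$, $j\le J$, are nested and satisfy (8)–(10). These are the spaces computed in §5.1.

### A.3 Recovery Curves

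Let $\Delta_j$ be the orthogonal projection on $W_j$, and let $P_t$ be the orthogonal projection on $\mathcal H_{\ge t}$.

> **Lemma A.7.** With $b_m=6\,(2+|m|\log3)\,3^{-|m|/2}$,
> $$\int_0^\infty\|\Delta_i(A_t-P_t)\Delta_j\|\,\frac{dt}t\le b_{i-j}.$$

*Proof.* By symmetry, take $i\le j$, so that $r_i\ge r_j$. We split the integral into three ranges.

- For $t>r_i$, the block is $\Delta_iA_t\Delta_j$. By (1), its norm is at most $6\sqrt{r_ir_j}/t$.
- For $t\le r_j$, the block is $-\Delta_i(I-A_t)\Delta_j$. By (2), its norm is at most $6t/\sqrt{r_ir_j}$.
- For $r_j<t\le r_i$, we have $i\ne j$, and the block is $\Delta_iA_t\Delta_j$. By (3), its norm is at most $6\sqrt{r_j/r_i}$.

The three integrals sum to at most $6\sqrt{r_j/r_i}\,\big(2+\log(r_i/r_j)\big)=b_{i-j}$. $\square$

**Proof of Theorem 4.2.** The integrand is $|\langle h,(A_t-P_t)h\rangle|$. Expanding in blocks and using Lemma A.7, the integral is at most
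$$\sum_{i,j}b_{i-j}\|\Delta_ih\|\,\|\Delta_jh\|\le\Big(\sum_{m\in\mathbb Z}b_m\Big)\|h\|^2 .$$
With $x=3^{-1/2}$,
$$\sum_mb_m=6\Big(\frac{2(1+x)}{1-x}+\frac{2x\log3}{(1-x)^2}\Big)<88.\qquad\square$$

### A.4 The Littlewood–Paley Inequality

We use Burkholder's (1966) inequality: for $1<p<\infty$, every real martingale satisfies
$$\Big\|\Big(\sum_j|M_j-M_{j-1}|^2\Big)^{1/2}\Big\|_p\le\beta_p\sup_j\|M_j\|_p,$$
where $\beta_p$ depends only on $p$. The lower bound follows the almost-orthogonality method of Coifman, as used by David et al. (1985).

**Proof of Theorem 4.3.** Write $\mathsf Sh=(\sum_j|D_jh|^2)^{1/2}$.

*Upper bound.* The variables $M_j=T_{t_j}h(X_{t_j})$ form a martingale for the filtration $\sigma(X_{t_i}:i\le j)$, and $D_jh(X_0)=\mathbb E[M_j-M_{j-1}\mid X_0]$. Conditional Jensen in $\ell^2$ and Burkholder's inequality give $\|\mathsf Sh\|_p\le\beta_p\|h\|_p$ for every $h\in L^p(p_0)$.

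*Almost orthogonality.* For $s\le t$ and $f\in\mathcal H$, (6) and Lemma A.3 give
$$\operatorname{mmse}_s(A_t^{1/2}f)\le s\,\mathcal E_t(A_t^{1/2}f)\le(s/t)\|f\|^2 .$$
That is, $\|(I-A_s)^{1/2}A_t^{1/2}\|\le\sqrt{s/t}$. For $i<j$ we have $0\preceq D_i\preceq A_{t_i}$ and $0\preceq D_j\preceq I-A_{t_{j-1}}$. The norm $\|X^{1/2}Y^{1/2}\|$ is increasing in each positive operator $X,Y$. Hence
$$\|D_i^{1/2}D_j^{1/2}\|\le3^{-(|i-j|-1)/2}\qquad\text{for all }i,j.$$

Define $R_m$ by $\langle g,R_mh\rangle=\sum_j\langle D_jg,D_{j+m}h\rangle$. The $D_j$ annihilate constants and sum strongly to $I$ on $\mathcal H$, so $\sum_j\|D_j^{1/2}h\|^2\le\|h\|^2$. By Cauchy–Schwarz,
$$\sum_j|\langle D_jg,D_{j+m}h\rangle|\le3^{-(|m|-1)/2}\|g\|\,\|h\|.$$
In particular, $\sum_mR_m=I$ on $\mathcal H$. For each $1<q<\infty$, with conjugate exponent $q'$, we also have
$$|\langle g,R_mh\rangle|\le\|\mathsf Sg\|_{q'}\|\mathsf Sh\|_q\le\beta_{q'}\beta_q\|g\|_{q'}\|h\|_q.\tag{11}$$
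If $p\ne2$, choose $q$ so that $p$ lies strictly between 2 and $q$, and apply the Riesz–Thorin theorem. In all cases $\|R_m\|_{p\to p}\le C'_p3^{-c_p|m|}$, with $c_p>0$. Fix $N$, depending only on $p$, such that $\sum_{|m|>N}\|R_m\|_{p\to p}\le\tfrac12$.

*Lower bound.* Let $h$ be bounded with mean zero, and let $g$ be bounded with $\|g\|_{p'}=1$. Using the first inequality in (11) for $|m|\le N$,
$$|\langle g,h\rangle|\le(2N+1)\,\beta_{p'}\|\mathsf Sh\|_p+\tfrac12\|h\|_p .$$
Take the supremum over $g$ and rearrange. The upper bound makes $\mathsf S$ continuous on $L^p$, so the result extends by density. $\square$

### A.5 The Variational Basis

**Proof of Theorem 5.1.**

*Part (a).* Let $H_0$ be the self-adjoint operator with $H_0e_k=\log(1/\rho_k)\,e_k$. It is bounded below and has compact resolvent. By Theorem 4.2, the weak integral
$$B=\int_0^\infty(P_t-A_t)\,\frac{dt}t$$
defines a bounded self-adjoint operator. Since $\int_0^\infty(\mathbf 1_{\{t>\rho\}}-\mathbf 1_{\{t>1\}})\,dt/t=\log(1/\rho)$, the objective $\mathcal L$ is the quadratic form of $H=H_0+B$.

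The operator $H$ is also bounded below with compact resolvent. Let $\{\bar e_k\}$ be an orthonormal eigenbasis, with eigenvalues $\log(1/\bar\rho_k)$ in increasing order. Part (a) is Ky Fan's minimum principle.

*Part (b).* We use analytic conjugation, in the manner of Combes & Thomas (1973), on the complexification of $\mathcal H$. Put $B_m=\sum_j\Delta_{j+m}B\Delta_j$. The summands have orthogonal domains and orthogonal ranges, so $\|B_m\|\le b_m$ by Lemma A.7. For real $\omega$,
$$B(\omega):=e^{\mathrm i\omega H_0}Be^{-\mathrm i\omega H_0}=\sum_m3^{\mathrm i\omega m}B_m .$$
This series is holomorphic in the strip $|\operatorname{Im}\omega|<\tfrac12$.

By Duhamel's formula, $Y(\omega)=e^{\mathrm i\omega H_0}e^{-\mathrm i\omega H}$ solves $Y'=-\mathrm iB(\omega)Y$ with $Y(0)=I$. The solution of this linear equation extends holomorphically to the strip. Grönwall's inequality along the imaginary axis gives
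$$\|Y(\pm\mathrm i\theta/2)\|\le\exp\Big(\sum_mb_m3^{\theta|m|/2}\Big)=:M_\theta<\infty .$$
The $e_k$-coefficient of $Y(\omega)\bar e_l$ is $(\bar\rho_l/\rho_k)^{\mathrm i\omega}\langle\bar e_l,e_k\rangle$ for real $\omega$, and hence throughout the strip. For every finite combination $h$ of the $\bar e_l$, it follows that
$$\sum_k\rho_k^{\pm\theta}\langle h,e_k\rangle^2\le M_\theta^2\sum_l\bar\rho_l^{\pm\theta}\langle h,\bar e_l\rangle^2.\tag{12}$$

By (1) and Cauchy–Schwarz,
$$\|T_th\|^2\le\Big(\sum_j\min\{1,6r_j/t\}^{1/2}\|\Delta_jh\|\Big)^2\le C'_\theta\sum_j(r_j/t)^\theta\|\Delta_jh\|^2 .$$
Here we used that $\sum_j\min\{1,6r_j/t\}(r_j/t)^{-\theta}$ is bounded uniformly in $t$, because the $r_j$ are geometric and $0<\theta<1$. In the same way, (2) gives
$$\operatorname{mmse}_t(h)\le C'_\theta\sum_j(t/r_j)^\theta\|\Delta_jh\|^2 .$$
Combine these with (12) and pass to closed spans.

*Part (c).* Fix $e=\bar e_k$ and $r=\bar\rho_k$. Splitting (5) at $r$ gives $H=\log(1/r)\,I+H_+-H_-$, where
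$$H_+=\int_0^r(I-A_t)\frac{dt}t,\qquad H_-=\int_r^\infty A_t\frac{dt}t .$$
The operator $H_-$ is bounded, since $\|A_t\|\le6\rho_1/t$. The operator $H_+$ is nonnegative and self-adjoint, and the displayed integral gives its quadratic form, which we write $H_+[\cdot]$. The eigenvalue equation says that $H_+e=H_-e=:w$. With $m=\langle e,w\rangle$, the integral in (c) equals $2m$.

Lemma A.3 and the identity $A_t=(I+tL_t)^{-1}$ give
$$A_t\succeq(I+tL_r)^{-1}\quad(t\le r),\qquad A_t\preceq(I+tL_r)^{-1}\quad(t\ge r).$$
Integrating these inequalities, we obtain, as quadratic forms,
$$H_+\preceq\Phi_+:=-\log A_r,\qquad H_-\preceq\Phi_-:=-\log(I-A_r).$$
The eigenvalues of $A_r$ lie in $(0,1)$, and $\log x\,\log(1-x)\le(\log2)^2$ on that interval. Hence $\Phi_+\preceq(\log2)^2\,\Phi_-^{-1}$ as forms. Moreover,
$$\|\Phi_-^{-1/2}w\|^2=\sup_f\big(2\langle w,f\rangle-\langle f,\Phi_-f\rangle\big)\le\sup_f\big(2\langle H_-e,f\rangle-\langle f,H_-f\rangle\big)=m .$$
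Therefore $H_+[w]\le(\log2)^2m$. Cauchy–Schwarz for the form of $H_+$ now gives
$$m^2\le\|w\|^2=\langle w,H_+e\rangle\le H_+[w]^{1/2}H_+[e]^{1/2}\le m\log2 .$$
Thus $2m\le2\log2$. $\square$

### A.6 Guidance

**Proof of Corollary 5.2.** The lower bound is the Eckart–Young theorem. By (1), $\operatorname{err}_K(t)\le6\rho_{K+1}/t$. By (2) on the span of $e_1,\dots,e_{K+1}$ and the min–max principle, $1-\lambda_{K+1}(s)\le6s/\rho_{K+1}$. Multiply the two inequalities. $\square$

**Proof of Theorem 5.3.** All expectations refer to the unconditional process. Let $\mathcal F_t=\sigma(X_{t'}:t'\ge t)$, which grows as $t$ decreases.

*Part (a): the guided law.* As $t$ decreases, $N_t(X_t)=\mathbb E[h_\circ(X_0)\mid\mathcal F_t]$ is a continuous square-integrable martingale. Its integrand against the sampler's Brownian motion is $\nabla N_t$. Let $N^{\rm in}$ and $N^{\rm out}$ be its values at $t=\Gamma b$ and $t=a/\Gamma$.

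Let $G$ be the event that the martingale is positive throughout the window, and put $\tilde N=N^{\rm out}\mathbf 1_G$. Optional stopping at the first nonpositive value in the window gives
$$\mathbb E[\tilde N\mid\mathcal F_{\Gamma b}]=\max\{N^{\rm in},0\},\qquad\mathbb E[N^{\rm out}\mathbf 1_{G^c}]\le0.\tag{13}$$
Set $Z=\tilde N/N^{\rm in}$ if $N^{\rm in}>0$, and $Z=1$ otherwise. Then $Z\ge0$ and $\mathbb E[Z\mid\mathcal F_{\Gamma b}]=1$.

Under the law with density $Z$, a path that enters the window with $N^{\rm in}>0$ stays in $\{N_t>0\}$ throughout it. By Girsanov's theorem, it has the additional drift $\nabla\log N_t$ there, and the dynamics outside the window are unchanged. The coefficients are smooth on $\{N_t>0\}$, so this solution is unique. Hence the sampler is well defined, and its trajectory density is $Z$.

*Part (a): the error.* Write $h$ for $h(X_0)$. The first identity in (13) gives $\mathbb E|Z-\tilde N|\le\mathbb E|1-N^{\rm in}|$. The second, together with $h\ge0$, gives
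$$\mathbb E|\tilde N-h|=\mathbb E\big[|N^{\rm out}-h|\mathbf 1_G\big]+\mathbb E[h\mathbf 1_{G^c}]\le\mathbb E|N^{\rm out}-h| .$$
Therefore
$$2\operatorname{TV}(\hat q,q)\le\mathbb E|Z-h|\le\|T_{\Gamma b}(h_\circ-1)\|+\operatorname{mmse}_{a/\Gamma}(h_\circ-1)^{1/2}+\|h_\circ-h\|_1 .$$
The function $h_\circ-1$ lies in $\mathcal H_{\le b}\cap\mathcal H_{\ge a}$, and its squared norm is at most $\chi^2(q\,\|\,p_0)$. By (1) and (2), each of the first two terms is at most $\sqrt{6\chi^2(q\,\|\,p_0)/\Gamma}$.

*Part (b).* Let $Z$ be the trajectory density. Since the sampler departs from the unconditional dynamics only on $[a,b]$, the variable $Z$ is $\mathcal F_a$-measurable and $\mathbb E[Z\mid\mathcal F_b]=1$. By assumption, $\mathbb E(Z-1)^2=\kappa$. For every $f\in\mathcal H$,
$$\mathbb E_{\hat q}f=\mathbb E\big[(Z-1)\,T_af(X_a)\big]=\mathbb E\big[(Z-1)\big(f(X_0)-T_bf(X_b)\big)\big].$$
For $f\in\mathcal H_{\le a/\Gamma}$, apply (1) to the first expression. For $f\in\mathcal H_{\ge\Gamma b}$, apply (2) to the second. In both cases $(\mathbb E_{\hat q}f)^2\le6\kappa\|f\|^2/\Gamma$.

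The squared norm of the functional $f\mapsto\mathbb E_{\hat q}f$ on each of these subspaces is the sum of $(\mathbb E_{\hat q}e_k)^2$ over its basis. Adding the two bounds proves the claim. $\square$
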